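# HOW SELF-FITTED REWARDS MAKE AGENTS SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An observation-deletion reward compares a full predictor with one that lacks an earlier outcome. When the second predictor is fitted to the agent's own records, it can read the missing outcome from later actions. We characterize the resulting loss in every finite problem with full-support noise, over all adaptive policies. If retained actions are treated as interventions, every reward maximizer identifies the environment with the optimal error exponent. If the predictor is self-fitted, the exponent is set, up to a noise constant, by an elimination game in which the agent may act on a distinction only after establishing it with final confidence. In noisy binary search over $N$ positions, the exponent falls from a constant to order $1/\log N$, and we find its leading coefficient. For bounded likelihood ratios, the largest possible loss is a factor $N^{2/3}$, up to a logarithm. Every policy that scores as well as uniform querying under self-fitting also chooses a constant fraction of its queries almost independently of the environment.

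## 1 INTRODUCTION

Suppose a target occupies one of $2^n$ positions. An agent may ask whether it lies to the left of any point, and one answer in ten is flipped. An efficient agent follows its current guess and backs up when the evidence turns. For a large budget $T$, its error is at most $e^{-cT}$, with $c$ independent of $n$. A cautious agent repeats each comparison until it will never need to back up. It divides its budget among $n$ comparisons, and its error is about $e^{-1.76T/n}$. One intrinsic reward produces either rate, depending only on how its masked predictor is defined.

That reward credits an observation by how much its deletion would worsen later predictions (Elmoznino et al., 2026). Anonymous (2026) distinguishes two versions. An interventional predictor uses retained actions only as query locations. A predictor fitted to policy records also uses them as evidence. For independent noiseless bits, that paper finds the same loss under both versions. Its evidence on how they differ comes from a two-query example and from a one-parameter family of Mastermind policies, where the self-fitted optimum is nearly uniform. This leaves open whether an unrestricted policy could use feedback while concealing it, and how much self-fitting can cost.

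We answer both questions at the level of error exponents. The interventional reward loses nothing in the exponent. The self-fitted reward charges for what an action reveals about the environment to an observer who lacks one outcome. We show that avoiding this charge forces confusable hypotheses to receive the same queries. The constraint then spreads along chains of confusable hypotheses, including chains whose ends the agent can easily tell apart.

This leads to a deterministic game that describes what self-consistent policies achieve. The game gives the rate in the opening example and the worst-case loss over all problems. The same constraint explains why optimization in Mastermind favors nearly uniform queries.

## 2 Reward and identification

A problem consists of a set $\Theta$ of $N\ge2$ hypotheses, a prior $p(\theta)\ge p_*>0$, a finite query set $\mathcal A$, and outcome laws $p_\theta^a$ on a finite set. Every outcome has positive probability, and any two hypotheses differ on some query. Put
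$$\rho=\max_{a,y,\theta,\theta'}p^a_\theta(y)/p^a_{\theta'}(y).$$
An episode draws $\theta$ once. At step $k\le T$, a possibly randomized policy $\pi$ chooses $A_k$ from $h_{k-1}=(A_1,Y_1,\dots,A_{k-1},Y_{k-1})$ and receives a fresh outcome $Y_k\sim p_\theta^{A_k}$. Logarithms are natural.

For $j<k$, let $Z_{jk}$ be $h_{k-1}$ with $Y_j$ deleted, and let $S_{jk}=(Z_{jk},A_k)$. With the exact full predictor $f$ and a masked predictor $M$, the expected reward is
$$R(\pi,M)=\mathbb E_\pi\sum_{j<k\le T}\log\frac{f(Y_k\mid h_{k-1},A_k)}{M(Y_k\mid S_{jk})}.\tag{1}$$

The **interventional predictor** $m_{\rm do}$ averages $p_\theta^{A_k}$ over the posterior
$$p_{\rm do}(\theta\mid S_{jk})\propto p(\theta)\prod_{t<k,\,t\ne j}p_\theta^{A_t}(Y_t).$$
The **observational predictor** $m_\pi$ is the conditional law of $Y_k$ given $S_{jk}$ under $\pi$. It is the population target of log-loss fitting on that policy's records. The self-fitted value is
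$$V(\pi)=R(\pi,m_\pi)=\sum_{j<k\le T}I(Y_j;Y_k\mid S_{jk}).\tag{2}$$

A policy is **self-consistent** if it maximizes $R(\cdot,M)$ for some $M$ that equals $m_\pi$ on the records it generates. These are the fixed points of exact refitting and reward maximization. They exist and are exactly the maximizers of $V$ (Appendix A.1).

Let $\operatorname{err}(\pi)$ be the error probability of the Bayes guess of $\theta$, and let $\operatorname{err}_T^*$ be its minimum at budget $T$. The **exponent** of a sequence of policies $\pi_T$ is
$$\liminf_{T\to\infty}-T^{-1}\log\operatorname{err}(\pi_T).$$
Write $E^*$ for the exponent of error-minimizing policies. A ratio of exponents measures the extra budget needed to guarantee a small error.

## 3 Where credit is lost

### 3.1 Interventional credit preserves the optimal exponent

Put $C_T=1+\log(1/p_*)+T(\rho+\log\rho)$.

**Theorem 1 (interventional optima).** Every maximizer of $R(\cdot,m_{\rm do})$ has error at most $C_T\operatorname{err}_T^*$. Hence every sequence of maximizers has exponent $E^*$.

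The reward falls short of the prior entropy $H(\theta)$ by the final uncertainty plus the effects of single observations on the final posterior. This shortfall lies between $\operatorname{err}(\pi)$ and $C_T\operatorname{err}(\pi)$ (Appendix A.3). The confirmation cost found by Anonymous (2026) therefore does not affect the exponent.

### 3.2 Self-fitting charges for informative actions

Define the self-fitted shortfall and the leakage by
$$\Delta(\pi)=H(\theta)-V(\pi),\qquad \ell_{jk}=I(\theta;A_k\mid Z_{jk}),\qquad \operatorname{leak}(\pi)=\sum_{j<k\le T}\ell_{jk}.$$

**Proposition 2 (shortfall identity).** Every policy satisfies
$$\Delta(\pi)=H(\theta\mid h_T)+\sum_{j\le T}I(\theta;Y_j\mid Z_{j,T+1})+\operatorname{leak}(\pi),\tag{3}$$
$$\operatorname{err}(\pi)+\operatorname{leak}(\pi)\le\Delta(\pi)\le C_T\operatorname{err}(\pi)+\operatorname{leak}(\pi).\tag{4}$$

Later measurements can reduce error, but they cannot undo an earlier leakage term. An optimal policy must therefore keep every such term exponentially small. This has a visible effect on its queries.

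**Proposition 3 (a blind start).** For every policy, every $k\le T$ and all $\theta,\theta'$,
$$\sum_{a\in\mathcal A^k}\bigl|P_\theta(A_{1:k}=a)-P_{\theta'}(A_{1:k}=a)\bigr|\le7T\bigl(\rho^k\Delta(\pi)/p_*\bigr)^{1/4}.\tag{5}$$
Each problem consequently has a constant $c>0$ with the following property. If $V(\pi)$ is at least the value of uniform querying, the left side is $e^{-\Omega(T)}$ for all $k\le cT$.

The Mastermind policies of Anonymous (2026) sample a query from the posterior with probability $1-\epsilon$ and query uniformly otherwise. Proposition 3 implies that the optimal mean of $1-\epsilon$, over this family and its episode mixtures, is exponentially small in the budget (Appendix B.3).

## 4 What self-consistent policies identify

### 4.1 An elimination game sets the exponent

For query weights $w\in[0,\infty)^{\mathcal A}$, write $|w|=\sum_aw_a$ and define the Hellinger pseudometrics
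$$d_a^2(\theta,\theta')=1-\sum_y\sqrt{p_\theta^a(y)p_{\theta'}^a(y)},\qquad d_w^2=\sum_aw_ad_a^2.\tag{6}$$
The graph $\mathcal G_w$ joins two hypotheses when $d_w<1$.

The **elimination game** starts with $w=0$ and $\Omega=\Theta$. In each round, a learner increases $w$ so that $\Omega$ becomes disconnected in $\mathcal G_w$. An adversary then replaces $\Omega$ by one of its components. Play ends when one hypothesis remains. Let $\tau\in(0,\infty)$ be the infimum of the bounds on the final $|w|$ that the learner can guarantee.

Let $\kappa$ be the largest ratio $\mathrm{KL}(p_\theta^a\|p_{\theta'}^a)/d_a^2(\theta,\theta')$ over pairs of distinct laws. It is at most $8\rho$ (Appendix B.1).

**Theorem 4 (self-consistent optima).** The exponent $E_{\rm self}$ of any sequence of self-consistent policies satisfies
$$\frac1\tau\le E_{\rm self}\le\frac\kappa\tau.\tag{7}$$
With binary outcomes, the exponent is a limit and is the same for every such sequence. At every finite budget, every policy satisfies
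$$\Delta(\pi)\ge p_*(7N^2T^2)^{-4}e^{-8\rho T/\tau}.\tag{8}$$

A winning learner strategy gives a policy whose actions can be predicted after any single deletion, so it leaks very little. For the converse, we change the outcome laws from $\theta$ to a neighbor $\theta'$ one step at a time. Small leakage makes each change almost invisible in the actions. An entire component therefore receives nearly the same queries, and finally the same guess. Appendices B–D give the proof.

### 4.2 Noisy binary search

Let $\Theta=\{1,\dots,N\}$ with $N=2^n$. Query $a\in\{1,\dots,N-1\}$ reports $\mathbf 1\{\theta\le a\}$, flipped with a fixed probability $q\in(0,1/2)$. Put $K_q=(1-2q)\log\frac{1-q}q$.

**Theorem 5 (binary search).** For every $n$, $E_{\rm self}\le K_q/n$. Moreover, $nE_{\rm self}\to K_q$ as $n\to\infty$.

For fixed $q$, a budget of $O(\log(N/\delta))$ comparisons suffices for error $\delta$ (Feige et al., 1994). Thus $E^*$ is bounded below independently of $n$. Self-fitting multiplies the required budget by a factor proportional to the number of bits to be learned. Appendix E gives the proof.

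### 4.3 The largest cost of self-fitting

A problem has **replacement noise** if each query has a deterministic answer, which is replaced by a uniform outcome with one fixed probability. This includes flipped bits and noisy Mastermind.

**Theorem 6 (worst-case loss).** There is a universal constant $C$ such that:

1. With replacement noise, $E^*/E_{\rm self}\le C\kappa\log N$.
2. In every problem, $E^*/E_{\rm self}\le C\kappa(N\log N)^{2/3}$.
3. For arbitrarily large $N$, some problem with binary outcomes and $\rho\le3$ has $E^*/E_{\rm self}\ge N^{2/3}/C$.

Theorem 5 attains the order in part 1. The problem in part 3 places hypotheses along the edges of an expander. Coarse measurements locate the truth approximately, and local measurements then finish the job. A self-consistent agent cannot proceed in this way, because every boundary between regions cuts some confusable pair. It must either separate many pairs individually or refine its coarse measurements until neighbors separate. Balancing these costs gives the power $2/3$ (Appendix F).

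## 5 Related work and conclusion

**Predictive rewards.** The reward (1) is due to Elmoznino et al. (2026), who extend NDIGO (Azar et al., 2019). The closest work is Anonymous (2026). It supplies the two masked predictors and the value $V$, proves that $V$ is concave under episode mixing, and observes the nearly uniform Mastermind optimum. Our fixed-point argument is the log-score minimax argument of Grünwald and Dawid (2004), which that paper also draws on. Rezende et al. (2020) explain how actions confound partial models. Viteri et al. (2026) study optimizers of other intrinsic rewards by comparing the experiments they induce.

**Adaptive testing and privacy.** Nitinawarat et al. (2013) show that feedback can improve fixed-budget error exponents. Private sequential learning hides a target from an observer who sees only the queries (Xu et al., 2019). Chen et al. (2024) study fixed-budget identification under differential privacy. Here the observer sees all outcomes but one, and the reward itself sets the tolerated leakage.

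Our proofs use several established tools: hybrid arguments, Wald's sequential test, region growing (Leighton and Rao, 1999), and the halving argument of Hegedűs (1995). The block construction in Appendix D is related to the batching of Komiyama et al. (2022).

These results concern exact predictors and exact optima. The reward differences that select those optima are exponentially small, as are the errors, and we do not determine where a finite training run stops. The logarithmic gap in Theorem 6 and the existence of the limit for nonbinary outcomes remain open. Within this setting, confirmation leaves the optimal exponent intact, while fitting the masked predictor to the agent's own records can reduce it by a polynomial factor in the number of hypotheses.

## A FIXED POINTS AND SHORTFALL IDENTITIES

### A.1 Self-consistent policies maximize the self-fitted value

Proper scoring gives $V(\pi)=\min_MR(\pi,M)$. The minimizers are exactly the predictors that equal $m_\pi$ on supported records. If $\pi$ is self-consistent with predictor $M$, then for every $\pi'$,
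$$V(\pi)=R(\pi,M)\ge R(\pi',M)\ge V(\pi').$$

Conversely, the trajectory laws of policies form a compact convex set. Restrict $M$ to predictors whose probabilities are at least $\min_{\theta,a,y}p_\theta^a(y)$. This compact convex set contains a version of every $m_\pi$. On these sets, $R$ is continuous, linear in the trajectory law and convex in $M$.

Thus $V$ attains its maximum, and the minimax theorem gives $M^*$ with $\max_\pi R(\pi,M^*)=\max V$. Any maximizer $\pi$ of $V$ satisfies $V(\pi)\le R(\pi,M^*)\le V(\pi)$. Hence $M^*$ is a version of $m_\pi$, and $\pi$ is a best response to it.

### A.2 Posterior bounds

Let $\beta_t$ be the posterior after $h_t$, and let $\beta_t^{-j}$ omit likelihood factor $j$. Put $r_t=1-\max_\theta\beta_t(\theta)$, so that $\operatorname{err}(\pi)=\mathbb Er_T$. Since $\beta_{t+1}\ge\beta_t/\rho$ pointwise,
$$r_{t+1}\ge r_t/\rho,\qquad\beta_T\ge p_*\rho^{-T}.\tag{A.1}$$
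We also have
$$r_T\le H(\beta_T)\le\bigl(1+\log(1/p_*)+T\log\rho\bigr)r_T,\qquad\mathrm{KL}(\beta_T\|\beta_T^{-j})\le\rho r_T.\tag{A.2}$$
The first inequality follows from $H(\beta_T)\ge-\log(1-r_T)$. For the second, the most likely hypothesis $\hat\theta$ contributes at most $r_T$ to the entropy, and (A.1) bounds the other terms.

For the third, let $\psi(\theta)=p_{\hat\theta}^{A_j}(Y_j)/p_\theta^{A_j}(Y_j)\in[1/\rho,\rho]$. The divergence equals
$$\log\mathbb E_{\beta_T}\psi-\mathbb E_{\beta_T}\log\psi\le\mathbb E_{\beta_T}[\psi-1-\log\psi].$$
The last integrand vanishes at $\hat\theta$ and is at most $\rho$ elsewhere.

### A.3 Proof of Theorem 1

For $k>j$ and every $\theta$, Bayes' rule gives
$$\log\frac{f(Y_k\mid h_{k-1},A_k)}{m_{\rm do}(Y_k\mid S_{jk})}=\log\frac{\beta_{k-1}(\theta)}{\beta_{k-1}^{-j}(\theta)}-\log\frac{\beta_k(\theta)}{\beta_k^{-j}(\theta)}.$$
Sum over $k$, use $\beta_j^{-j}=\beta_{j-1}$, and sum over $j$. Taking expectations at the true hypothesis yields
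$$H(\theta)-R(\pi,m_{\rm do})=H(\theta\mid h_T)+\sum_j\mathbb E\,\mathrm{KL}(\beta_T\|\beta_T^{-j}).$$
By (A.2), this lies between $\operatorname{err}(\pi)$ and $C_T\operatorname{err}(\pi)$. A reward maximizer has no greater shortfall than an error minimizer. ∎

### A.4 Proof of Proposition 2

The action $A_k$ is independent of $\theta$ given $(Z_{jk},Y_j)$. The outcome $Y_k$ is independent of $Y_j$ given $(\theta,S_{jk})$. The chain rule therefore gives
$$I(\theta;Y_j\mid Z_{jk})=\ell_{jk}+I(\theta;Y_j\mid S_{jk}),$$
$$I(\theta;Y_j\mid S_{jk})=I(Y_j;Y_k\mid S_{jk})+I(\theta;Y_j\mid Z_{j,k+1}).$$
Sum over $j<k\le T$. Since $\sum_jI(\theta;Y_j\mid Z_{j,j+1})=I(\theta;h_T)$, this proves (3).

The distribution $\beta_T^{-j}$ is determined by $Z_{j,T+1}$. Proper scoring gives $I(\theta;Y_j\mid Z_{j,T+1})\le\mathbb E\,\mathrm{KL}(\beta_T\|\beta_T^{-j})$. Now (A.2) proves (4). ∎

### A.5 Two tools for constructing policies

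For a value $s$ of $S_{jk}$, define
$$\Lambda_\theta(s)=\prod_{t<k,\,t\ne j}p_\theta^{a_t}(y_t),\qquad g_\theta(s)=\sum_{y_j}p_\theta^{a_j}(y_j)\prod_{t\le k}\pi(a_t\mid h_{t-1}).\tag{A.3}$$
Then $P(\theta,s)=p(\theta)\Lambda_\theta(s)g_\theta(s)$.

**Lemma A (small leakage).** Let $\Gamma\subseteq\Theta$ be determined by $Z_{jk}$, with $P(\theta\notin\Gamma)\le\delta\le1$. If the law of $A_k$ given $(\theta,Z_{jk})$ is the same for all $\theta\in\Gamma$, then $\ell_{jk}\le\delta\log(eN/\delta)$.

*Proof.* With $W=\mathbf 1\{\theta\in\Gamma\}$,
$$\ell_{jk}\le H(W)+I(\theta;A_k\mid Z_{jk},W)\le\delta\log(e/\delta)+\delta\log N.\qquad∎$$

The conditional law in the lemma is proportional to $g_\theta(Z_{jk},\cdot)$. The required equality thus holds at any record where all members of $\Gamma$ agree on query $A_j$. It also holds where the policy product in (A.3) does not depend on $y_j$.

The second tool is the Bhattacharyya bound. For a fixed design with query counts $\nu$ and any $c>0$, Markov's inequality applied to the square root of the likelihood ratio gives
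$$P_\theta\Bigl(\prod_t\frac{p_{\theta'}^{A_t}(Y_t)}{p_\theta^{A_t}(Y_t)}\ge\frac1c\Bigr)\le\sqrt c\,e^{-d_\nu^2(\theta,\theta')}.\tag{A.4}$$
The same calculation covers independent uniform queries, with $\nu_a=T/|\mathcal A|$.

## B SMALL LEAKAGE CONSTRAINS THE ACTIONS

### B.1 Surrogate outcomes

Treat the final Bayes guess as an additional action $A_{T+1}$. A **surrogate** $x$ assigns an outcome law $x_t$ to each query sequence $a_{1:t}$. Let $P_x$ be the law of the episode when $\pi$ receives outcomes from $x$. The law $P_\theta$ is the case $x_t=p_\theta^{a_t}$.

For $0<\gamma\le1$, let
$$D_\gamma(x\|p)=\gamma^{-1}\log\sum_yx(y)^{1+\gamma}p(y)^{-\gamma}.$$
This Rényi divergence is nonnegative, increases with $\gamma$, and tends to $\mathrm{KL}$ as $\gamma\to0$. Define $\kappa_\gamma$ like $\kappa$, using $D_\gamma$. Then $\kappa_\gamma\to\kappa$. Also $\kappa\le\kappa_\gamma\le8\rho$, since
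$$D_1(p_\theta^a\|p_{\theta'}^a)\le\chi^2(p_\theta^a\|p_{\theta'}^a)\le2(1+\sqrt\rho)^2d_a^2(\theta,\theta').$$

Over any fixed set of times, the product of the factors $\bigl(x_t(Y_t)/p_\theta^{A_t}(Y_t)\bigr)^\gamma e^{-\gamma D_\gamma(x_t\|p_\theta^{A_t})}$ has mean one under $P_x$. With sums and products over that set, Markov's inequality gives
$$P_x\Bigl(\sum_tD_\gamma(x_t\|p_\theta^{A_t})\le L,\ \ \prod_t\frac{x_t(Y_t)}{p_\theta^{A_t}(Y_t)}>e^{L+u}\Bigr)\le e^{-\gamma u}.\tag{B.1}$$
In particular, any event $\mathcal E$ on which $\sum_{t\le T}D_\gamma(x_t\|p_\theta^{A_t})\le L$ satisfies
$$P_x(\mathcal E)\le e^{L+u}P_\theta(\mathcal E)+e^{-\gamma u}.\tag{B.2}$$

### B.2 Changing one outcome law at a time

**Lemma B (equal actions).** Fix $\theta\ne\theta'$ and $\lambda\ge1$. Suppose two surrogates satisfy $x_t-x'_t=\lambda_t(p_\theta^{a_t}-p_{\theta'}^{a_t})$ at every query sequence, with $|\lambda_t|\le\lambda$. For an action sequence $a=a_{1:k}$, put
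$$J(a)=\max_{\vartheta\in\{\theta,\theta'\}}\sum_{t<k}\max\bigl\{D_\gamma(x_t\|p_\vartheta^{a_t}),D_\gamma(x'_t\|p_\vartheta^{a_t})\bigr\}.$$
Then for every $k\le T+1$ and $L\ge0$,
$$\sum_{a_{1:k}:\,J(a)\le L}|P_x(a)-P_{x'}(a)|\le7\lambda T\bigl(e^L\Delta(\pi)/p_*\bigr)^{\gamma/4}.\tag{B.3}$$

*Proof.* Write $\Delta=\Delta(\pi)$ and fix $j<k$.

*Step 1: the two masked posteriors are close.* Follow the quantity $\mathbb E\log[P(\theta\mid\cdot)/p_{\rm do}(\theta\mid\cdot)]$ along the records $Z_{j,j+1},S_{j,j+1},Z_{j,j+2},\dots,S_{jk}$. It starts at zero. Revealing $A_t$ leaves $p_{\rm do}$ unchanged and adds $I(\theta;A_t\mid Z_{jt})$. Revealing $Y_t$ adds $-\mathbb E\,\mathrm{KL}(m_\pi\|m_{\rm do})\le0$, by Bayes' rule. The guess adds at most $I(\theta;Y_j\mid Z_{j,T+1})$. By (3),
$$\mathbb E\,\mathrm{KL}\bigl(P(\cdot\mid S_{jk})\,\|\,p_{\rm do}(\cdot\mid S_{jk})\bigr)\le\Delta.$$

Put $\bar g(s)=P(s)/\sum_\vartheta p(\vartheta)\Lambda_\vartheta(s)$. Then $P(s)p_{\rm do}(\vartheta\mid s)=p(\vartheta)\Lambda_\vartheta(s)\bar g(s)$. The inequality $\mathrm{KL}(P\|Q)\ge\sum(\sqrt P-\sqrt Q)^2$ gives
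$$\sum_{s,\vartheta}p(\vartheta)\Lambda_\vartheta\bigl(\sqrt{g_\vartheta}-\sqrt{\bar g}\bigr)^2\le\Delta.$$
Keeping the terms for $\theta$ and $\theta'$ yields
$$\sum_s\min(\Lambda_\theta,\Lambda_{\theta'})\bigl(\sqrt{g_\theta}-\sqrt{g_{\theta'}}\bigr)^2\le2\Delta/p_*.\tag{B.4}$$

*Step 2: telescope.* For fixed $a$, the probability $P_x(a)$ is multilinear in $x_1,\dots,x_{k-1}$. Put $Q_j(s)=\prod_{t<j}x_t(y_t)\prod_{j<t<k}x'_t(y_t)$. Then
$$P_x(a)-P_{x'}(a)=\sum_{j<k}\lambda_j\sum_{s\text{ with actions }a}Q_j(s)\bigl(g_\theta(s)-g_{\theta'}(s)\bigr).$$
Both $Q_jg_\theta$ and $Q_jg_{\theta'}$ are probability laws on $s$. They arise by using $x$ before time $j$, the indicated hypothesis at time $j$, and $x'$ afterward.

*Step 3: bound each term.* Let $z=e^L\Delta/p_*>0$. If $z\ge1$, (B.3) is trivial. Otherwise put $e^u=z^{-1/2}$, and split the records with $J(a)\le L$ into two sets.

On the first set, $Q_j\le e^{L+u}\min(\Lambda_\theta,\Lambda_{\theta'})$. Since $\sum_sQ_j(\sqrt{g_\theta}+\sqrt{g_{\theta'}})^2\le4$, Cauchy–Schwarz and (B.4) give
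$$\sum Q_j|g_\theta-g_{\theta'}|\le2\sqrt{2ze^u}\le3z^{1/4}.$$

On the second set, bound $|g_\theta-g_{\theta'}|$ by $g_\theta+g_{\theta'}$. Apply (B.1) over the times $t<k$, $t\ne j$, to each of the two laws and each of the two hypotheses. The contribution is at most $4e^{-\gamma u}=4z^{\gamma/2}$.

The two contributions total at most $7z^{\gamma/4}$, and there are at most $T$ values of $j$. ∎

### B.3 Proof of Proposition 3

Apply Lemma B with $x_t=p_\theta^{a_t}$, $x'_t=p_{\theta'}^{a_t}$ and $\gamma=\lambda=1$. Since $J(a)\le k\log\rho$, this proves (5).

Let $\alpha=\min_{\theta\ne\theta'}|\mathcal A|^{-1}\sum_ad_a^2(\theta,\theta')>0$. Uniform querying has no leakage. By (A.4) and (4), its shortfall is at most $C_TNe^{-\alpha T}$. Taking $c=\alpha/(2\log\rho)$ completes the proof. ∎

In the Mastermind family, the prior and first query are uniform. If the episode mixture has mean parameter $\bar\epsilon$, the second query has law $\bar\epsilon/N+(1-\bar\epsilon)\mathbb E_\theta\beta_1$ under $\theta$. The vector $\mathbb E_\theta\beta_1$ depends on $\theta$. Otherwise it would equal the prior, contradicting $\mathbb E\beta_1(\theta)=\mathbb E\|\beta_1\|_2^2>1/N$. The family contains uniform querying, so (5) with $k=2$ gives $1-\bar\epsilon=e^{-\Omega(T)}$ at its optimum.

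## C THE ELIMINATION GAME

Write $\Delta_T=\min_\pi\Delta(\pi)$ at budget $T$. Every self-consistent policy attains it.

### C.1 An adversary strategy bounds every policy

Fix $L>T/\tau$. Consider the finite game in which the learner chooses $T$ queries in turn, each adding $1/L$ to its weight. After each query, the adversary chooses a component of the current set. The learner cannot force a singleton, since that would win the elimination game at cost $T/L<\tau$.

Backward induction therefore gives an adversary strategy, described by sets $\Omega(a_{1:k})$ for $0\le k\le T$. These sets are nested along each query sequence and have at least two elements. Each is connected in $\mathcal G_{\nu/L}$, where $\nu$ counts the queries in $a_{1:k}$.

Fix any policy. For $1\le k\le T+1$, define
$$W_k=\sum_{a_{1:k}}\min_{\theta\in\Omega(a_{1:k-1})}P_\theta(a_{1:k}),\qquad\xi=7T\bigl(e^{\kappa_\gamma L}\Delta(\pi)/p_*\bigr)^{\gamma/4}.$$
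The first action is independent of $\theta$, so $W_1=1$.

By connectedness, the maximum and minimum of $P_\theta(a_{1:k})$ over $\Omega(a_{1:k-1})$ differ by at most the sum of $|P_\theta(a_{1:k})-P_{\theta'}(a_{1:k})|$ over the current edges. Each such edge has $J(a)\le\kappa_\gamma L$ for the surrogates $p_\theta,p_{\theta'}$. Apply Lemma B to each of the fewer than $N^2/2$ pairs. For $k\ge2$, this gives
$$W_k+\frac{N^2\xi}2\ge\sum_{a_{1:k}}\max_{\theta\in\Omega(a_{1:k-1})}P_\theta(a_{1:k})\ge\sum_{a_{1:k-1}}\max_{\theta\in\Omega(a_{1:k-1})}P_\theta(a_{1:k-1})\ge W_{k-1}.$$

Every final guess is wrong for some member of $\Omega(a_{1:T})$. Hence
$$\Delta(\pi)\ge\operatorname{err}(\pi)\ge p_*W_{T+1}\ge p_*(1-TN^2\xi/2).$$
Either $\Delta(\pi)\ge p_*/2$ or $TN^2\xi>1$. In both cases, $\Delta(\pi)\ge p_*(7N^2T^2)^{-4/\gamma}e^{-\kappa_\gamma L}$. Letting $L\downarrow T/\tau$ gives
$$\Delta(\pi)\ge p_*(7N^2T^2)^{-4/\gamma}e^{-\kappa_\gamma T/\tau}.\tag{C.1}$$
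Taking $\gamma=1$ proves (8).

### C.2 A learner strategy gives a policy

Take a strategy of cost at most $\tau'>\tau$, and put $L=(T-|\mathcal A|)/\tau'$. When the strategy raises its weights to $w$, the policy raises its query counts to $\lceil Lw_a\rceil$ in a fixed order. It then selects the component containing the maximum-likelihood member of $\Omega$, breaking ties in a fixed order. This uses at most $T$ queries. Any remaining steps repeat a fixed query.

For a given $\theta$, always selecting its component determines a fixed design with fewer than $N$ rounds. Apply (A.4) at the end of each round. Except with probability $\delta=N^2\sqrt\rho\,e^{-L}$, the likelihood of $\theta$ at each of these times exceeds $\rho$ times that of every hypothesis outside its component. On this event, the policy follows that design and identifies $\theta$.

Deleting one outcome changes each likelihood ratio by a factor of at most $\rho$. An observer who applies the same selection rule without $Y_j$ therefore reproduces every query on this event. For large $T$, Fano's inequality gives
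$$\ell_{jk}\le H(A_k\mid Z_{jk})\le\delta\log(e|\mathcal A|/\delta).$$
By (4), $\Delta_T\le e^{-T/\tau'+o(T)}$. Since error is at most shortfall, $E_{\rm self}\ge1/\tau$.

### C.3 From shortfall to error

It remains to exclude an optimum whose error is much smaller than its leakage. Let
$$\bar E=\limsup_{T\to\infty}-T^{-1}\log\Delta_T.$$
Appendix C.2 and (C.1), with $\gamma\to0$, give $1/\tau\le\bar E\le\kappa/\tau$.

Take any sequence of budgets along which $\Delta_T=e^{-\bar ET+o(T)}$, and let $\pi_T$ be self-consistent. Fix $\varepsilon\in(0,1)$ and stop $\pi_T$ after $T'=\lceil(1-\varepsilon)T\rceil$ steps. The stopped policy has leakage at most $\Delta_T$. By (A.1), its error is at most $\rho^{\varepsilon T}\operatorname{err}(\pi_T)$. Thus (4) gives
$$\Delta_{T'}\le\Delta_T+C_T\rho^{\varepsilon T}\operatorname{err}(\pi_T).$$
The definition of $\bar E$ gives $\Delta_{T'}\ge e^{-\bar ET'-o(T)}\ge2\Delta_T$ for large $T$. Consequently,
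$$\frac{\Delta_T}{C_T\rho^{\varepsilon T}}\le\operatorname{err}(\pi_T)\le\Delta_T.$$
Since $\varepsilon$ is arbitrary, $\operatorname{err}(\pi_T)=e^{-\bar ET+o(T)}$ along these budgets. This proves $E_{\rm self}\le\bar E\le\kappa/\tau$, and hence (7). ∎

## D THE LIMIT FOR BINARY OUTCOMES

We show that $-T^{-1}\log\Delta_T\to\bar E$. Appendix C.3 then applies to all budgets and completes Theorem 4. The proof extracts a finite decision tree from policies that attain $\bar E$, then runs that tree at any budget.

### D.1 A limiting decision tree

Identify outcome laws with numbers in $[0,1]$. Fix $0<\varepsilon<\min(1,\bar E/7)$, and put
$$b=\lceil|\mathcal A|/\varepsilon\rceil,\qquad B=b+|\mathcal A|\le(1+\varepsilon)b\le2b.$$
Choose an equally spaced grid in $[0,1]$, including both endpoints, so fine that every function $\mathrm{KL}(\cdot\|p_\theta^a)$ varies by at most $\varepsilon$ over any distance of one grid step. Choose $\gamma$ so that $D_\gamma(x\|p_\theta^a)\le\mathrm{KL}(x\|p_\theta^a)+\varepsilon$ at all grid points.

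At budget $T$, divide the successive uses of each query into blocks of length $m=\lceil T/b\rceil$. Label blocks by pairs $(a,i)$ with $i\le B$. A **table** $x$ assigns a grid value to each label and thereby defines a surrogate. An episode opens at most $B$ blocks. Its **trace** lists them in order of opening, followed by the final guess.

For a list $\sigma$ of blocks and a further block or guess $\omega$, let $F_T(\sigma\omega\mid x)$ be the probability under $P_x$ that the trace begins with $\sigma\omega$. This probability depends only on the entries of $x$ in $\sigma$. Summing it over $\omega$ gives $F_T(\sigma\mid x)$.

Use optimal policies at budgets that attain $\bar E$. There are finitely many lists and tables, so $F_T$ converges to some $F$ along a subsequence. The limit has both properties just stated.

Call $\theta$ **plausible** at $(\sigma,x)$ if
$$\frac1b\sum_{(a,i)\in\sigma}\mathrm{KL}(x_{a,i}\|p_\theta^a)\le\bar E-5\varepsilon.\tag{D.1}$$
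The limit has two further properties.

**(i)** Suppose two hypotheses plausible at $(\sigma,x)$ differ on query $a$. If $x'$ moves one entry for $a$ by one grid step, then $F(\sigma\omega\mid x)=F(\sigma\omega\mid x')$.

Because outcomes are binary, the change is a multiple of $p_\theta^a-p_{\theta'}^a$, with a coefficient independent of $T$. The trace event is a disjoint union of events specified by action sequences that end when $\omega$ appears. Every such sequence has
$$J\le m\bigl[b(\bar E-5\varepsilon)+2\varepsilon B\bigr]\le(T+b)(\bar E-\varepsilon).$$
Sum (B.3) over the $T+1$ possible lengths. Since $\Delta_T=e^{-\bar ET+o(T)}$, the sum tends to zero.

**(ii)** If $\theta$ is plausible at $(\sigma,x)$ and $\omega$ is a guess other than $\theta$, then $F(\sigma\omega\mid x)=0$.

Under $P_\theta$, this event has probability at most $\Delta_T/p_*$. Apply (B.2) with $L=(T+b)(\bar E-3\varepsilon)$ and $u=\varepsilon T$.

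### D.2 Running the tree at any budget

For any large $T$, put $m'=\lfloor T/B\rfloor$. The new policy draws each next symbol with probability $F(\sigma\omega\mid x)/F(\sigma\mid x)$. On drawing block $(a,i)$, it makes $m'$ queries to $a$ and rounds their empirical frequency to the grid to obtain $x_{a,i}$. After drawing a guess, it repeats a fixed query. Each decision uses only entries already obtained, and at most $B$ blocks are drawn.

The query is constant on each of the first $B$ time intervals of length $m'$. Let $\Sigma$ sum, over these intervals, the divergence from the empirical frequency to the true outcome law. Given the past, each of the $m'+1$ possible frequencies $\hat x$ has probability at most $e^{-m'\mathrm{KL}(\hat x\|p_\theta^a)}$. Hence $\mathbb Ee^{m'\Sigma}\le(m'+1)^B$, and
$$P\bigl(\Sigma>b(\bar E-7\varepsilon)\bigr)\le\delta:=(m'+1)^Be^{-m'b(\bar E-7\varepsilon)}.$$
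Outside this event, the true hypothesis stays plausible after rounding. By (ii), the policy's error is at most $\delta$.

Given $Z_{jk}$, let $\Gamma$ contain the hypotheses that satisfy (D.1) for both values of $Y_j$, with the sum taken over the intervals completed before time $k$. For large $m'$, changing one outcome and rounding moves a frequency by at most one grid step. Thus $P(\theta\notin\Gamma)\le\delta$.

The policy product in (A.3) is a sum of terms $F(\sigma\omega\mid x)$ over traces compatible with the actions. In each term, $\omega$ is the block containing time $k$ or an earlier guess, and $\sigma$ consists of completed intervals. If two members of $\Gamma$ differ on $A_j$, property (i) makes every term independent of $y_j$. Otherwise all members agree on $A_j$. In both cases, Lemma A gives $\ell_{jk}\le\delta\log(eN/\delta)$.

By (4),
$$\liminf_{T\to\infty}-T^{-1}\log\Delta_T\ge\frac{\bar E-7\varepsilon}{1+\varepsilon}.$$
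Letting $\varepsilon\to0$ proves the limit. ∎

## E BINARY SEARCH

Put $d_0^2=1-2\sqrt{q(1-q)}$, so that $\kappa=K_q/d_0^2$. The components of $\mathcal G_w$ are the intervals cut out by thresholds with $w_ad_0^2\ge1$.

Let the adversary keep a largest piece. Then $i$ new cuts shrink its interval by a factor of at most $i+1\le2^i$. The learner needs $n$ distinct cuts, so $\tau\ge n/d_0^2$. Theorem 4 gives $E_{\rm self}\le K_q/n$.

For the other direction, let $n\ge2$, fix $\varepsilon\in(0,1)$, and put $r=\lfloor(1-\varepsilon)(1-2q)T/n\rfloor$. Repeat the midpoint query until one answer leads by $r$, then move to that half. After $n$ stages, repeat the first query for the remaining steps.

By gambler's ruin, a wrong answer ever leads by $r-2$ in some stage with probability at most
$$\delta=n\Bigl(\frac q{1-q}\Bigr)^{r-2}.$$
If the search is unfinished at time $T$ and no stage has erred, correct reports exceed flipped reports by less than $nr$. Hoeffding's inequality bounds this probability by $e^{-\varepsilon^2(1-2q)^2T/2}$.

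The actions in $Z_{jk}$ identify the stage containing time $k-1$. The record determines $A_k$ unless $j$ belongs to that stage and one answer has a visible lead of at least $r-1$. In that case, let $\Gamma$ contain the hypotheses whose noiseless answer is the leading one. They all agree on $A_j$. In every other case, let $\Gamma=\Theta$. Then $P(\theta\notin\Gamma)\le\delta$, and Lemma A applies.

This bounds $\Delta_T$ through (4), and therefore
$$E_{\rm self}\ge\min\Bigl\{\frac{(1-\varepsilon)K_q}n,\ \frac{\varepsilon^2(1-2q)^2}2\Bigr\}.$$
Multiply by $n$, let $n\to\infty$, and then let $\varepsilon\to0$. This proves Theorem 5. ∎

## F THE WORST-CASE LOSS

By (A.1) and Appendix C.2, $0<E^*<\infty$. Put $X=\kappa/E^*$. Theorem 4 gives $E^*/E_{\rm self}\le\kappa\tau/X$, so the upper bounds follow from bounds on $\tau/X$.

### F.1 Designs supplied by an optimal policy

**Lemma F (certificates).** For each query $a$, choose any $x_a\in\{p_\theta^a:\theta\in\Theta\}$. Extend $d_w$ to $x$ by (6). There are weights with $|w|=X$ such that $d_w(x,\theta)\ge1$ for all but at most one $\theta$.

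*Proof.* Run an error-minimizing policy against the surrogate $x$. Some pair of query counts $\nu$ and guess $\theta_0$ has probability at least $N^{-1}(T+1)^{-|\mathcal A|}$. For $\theta\ne\theta_0$, (B.2) bounds this probability by
$$e^{\kappa_\gamma d_\nu^2(x,\theta)+\sqrt T}\operatorname{err}_T^*/p_*+e^{-\gamma\sqrt T}.$$
Hence $\kappa_\gamma d_{\nu/T}^2(x,\theta)\ge E^*-o(1)$. Pass to a subsequence on which $\theta_0$ is constant and $\nu/T\to v$. Let $\gamma\to0$ and take $w=Xv$. ∎

Taking $x_a=p_\theta^a$ shows that any one hypothesis can be isolated at cost $X$.

### F.2 Replacement noise

Here $d_a^2$ takes only the values $0$ and some $d_0^2>0$. Let the current set $\Omega$ have $n\ge2$ members. Let $x_a$ be the law of the most common answer to $a$ in $\Omega$, and take $w$ from Lemma F.

With at most one exception, each hypothesis disagrees with $x$ on a query drawn from $w/X$ with probability at least $1/(d_0^2X)$. In particular, $d_0^2X\ge1$. Draw $\lceil2d_0^2X\rceil\le3d_0^2X$ queries independently. Each nonexceptional hypothesis agrees with $x$ on all of them with probability at most $e^{-2}<1/4$. For some draw, at most $1+(n-1)/4\le3n/4$ members of $\Omega$ agree on all of them.

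Add weight $1/d_0^2$ to each query in that draw, at cost at most $3X$. Every resulting component has constant answers on these queries. It either agrees with $x$ throughout or gives another answer to some query. In the latter case, it has at most $n/2$ members. Each round thus shrinks $\Omega$ to at most three quarters of its size, and $\tau=O(X\log N)$. This proves part 1 of Theorem 6.

### F.3 General problems

Again let $|\Omega|=n\ge2$. For each $a$, take a smallest closed $d_a$-ball that is centered at a member of $\Omega$ and contains at least half of $\Omega$. Let $x_a$ be the outcome law at its center, and take $w$ from Lemma F.

*Large subsets have large diameter.* Suppose $\Omega'\subseteq\Omega$ has at least $3n/4$ members and $d_w$-diameter $D$. It has at least two members, so some $\theta\in\Omega'$ satisfies $d_w(x,\theta)\ge1$. Let $v_a^2$ be the mean of $d_a^2(\theta,\cdot)$ over $\Omega'$. Then $\sum_aw_av_a^2\le D^2$.

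By Markov's inequality, the $d_a$-ball of radius $2v_a$ about $\theta$ contains at least $9n/16$ members of $\Omega$. The chosen ball about $x_a$ therefore has radius at most $2v_a$, and the two balls intersect. This gives $d_a(x,\theta)\le4v_a$ and $d_w(x,\theta)\le4D$. Hence $D\ge1/4$.

*Region growing.* Put $m=\lceil(n\log n)^{1/3}\rceil\ge\log n$ and $\eta=1/(10m)$. Choose any remaining point of $\Omega$, and let $n_i$ count the remaining points within $d_w$-distance $i\eta$ of it. Since $n_0\ge1$ and $n_m\le n$, some $i<m$ satisfies $n_{i+1}\le n^{1/m}n_i$. Make the inner ball a cluster, mark the other points of the outer ball, and remove both. Repeat until no point remains.

At most $(n^{1/m}-1)n\le2n\log n/m$ points are marked. Distinct clusters are more than $\eta$ apart. Each cluster has diameter below $1/4$, so it has fewer than $3n/4$ members.

*The learner's move.* Add the weights $w/\eta^2$, and isolate every marked point at cost $X$. Each resulting component is a singleton or lies in one cluster. The move costs at most
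$$X\bigl(100m^2+2n\log n/m\bigr)=O\bigl(X(n\log n)^{2/3}\bigr).$$
The sizes decrease geometrically, so $\tau=O(X(N\log N)^{2/3})$. This proves part 2.

### F.4 A problem with polynomial loss

We use the existence of cubic expanders (Hoory et al., 2006). For some $c_0>0$ and arbitrarily large $n$, there is a simple 3-regular graph on $n$ vertices in which every set $U$ of at most $n/2$ vertices has at least $c_0|U|$ boundary edges.

Call its vertices hubs, and place them at the standard basis vectors of $\mathbb R^n$. Divide each edge into a straight path of $r=\lceil\sqrt n\rceil$ equal links. The hypotheses are the hubs and subdivision points, with a uniform prior. Their number $N$ is of order $n^{3/2}$.

Each query is a function $\phi:\Theta\to[-1,1]$ and reports one with probability $1/2+\phi(\theta)/4$. Thus $\rho\le3$, and
$$\frac{(\phi(\theta)-\phi(\theta'))^2}{48}\le d_\phi^2(\theta,\theta')\le\frac{(\phi(\theta)-\phi(\theta'))^2}{16}.$$
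The **coarse** queries are $\phi(\theta)=\langle s,\theta\rangle$ for $s\in\{-1,1\}^n$. Each path also has **fine** queries, the indicators of all subsets of its points, including its endpoints.

*The optimal exponent is bounded below.* Spread half the budget equally over the coarse queries. Their mean squared difference between two hypotheses is $\|\theta-\theta'\|_2^2$. By (A.4), the maximum-likelihood estimate is within Euclidean distance $1/4$ of the truth except with probability $e^{-T/1536+O(1)}$. The $O(1)$ term may depend on $n$.

Some coordinate $v$ of the estimate is at least $1/2$. On the successful event, the same coordinate of the truth is positive. The truth then lies on one of the three paths at hub $v$.

Divide the remaining budget equally among those paths, and within each path equally among its fine queries. Any two points on these paths are distinguished by at least one sixth of this design, up to rounding. By (A.4), maximum likelihood among these points, using the new outcomes, has error at most $e^{-T/576+O(1)}$. Hence $E^*\ge1/1536$.

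*Elimination is expensive.* Put $c_1=\min(1,c_0/20)$ and suppose $|w|<c_1n$. A coarse query differs by at most $2/r$ across a link. All coarse queries together therefore contribute at most $|w|/(4r^2)<1/4$ to $d_w^2$ across it.

Call a path damaged if the fine queries belonging to it and to the four paths that meet it have total weight at least $1/2$. No other fine query distinguishes its points. Every link of an undamaged path is thus an edge of $\mathcal G_w$. Each fine query counts toward five paths, so at most $10|w|<c_0n/2$ paths are damaged.

Removing fewer than $c_0n/2$ edges from the expander leaves a component with more than half the hubs. Otherwise, summing the boundaries of all components would count at least $c_0n/2$ removed edges. The adversary keeps the component of $\mathcal G_w$ that contains a majority of the hubs. These components are nested as $w$ increases, so the strategy is legal. Hence $\tau\ge c_1n$.

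Theorem 4 now gives $E_{\rm self}\le24/(c_1n)$. Therefore $E^*/E_{\rm self}$ is at least a constant times $n$, which is of order $N^{2/3}$. This proves part 3. ∎
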